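# Variations of velocity without energy recreation: which running strategies can be optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aftalion and Bonnans proved that Keller's optimal race has at most three arcs when the oxygen uptake is constant. They obtained oscillations of the velocity by adding an energy recreation term. We study their model without this term, with linear drag and an uptake that is an arbitrary nonnegative Lipschitz function of the anaerobic energy. Consider velocity profiles that start at maximal force, then stay between the finishing speed and twice that speed, and end at constant power. We characterize by one inequality those that are optimal, with nonincreasing energy, for some uptake. In particular, every measurable force history with values between half the maximal force and the maximal force is part of the unique optimal race of some runner. We prove that, above the maximal aerobic velocity, a surge of size $\Delta v$ in an optimal race requires the uptake to vary by at least $(\Delta v)^2/(4\tau)$, where $\tau$ is the time constant of the drag. Optimal races with a periodic pattern show that the constant is sharp. Finally, for $C^1$-small perturbations of a constant uptake that do not affect the start, we find the exact threshold on the second derivative at which the three-arc structure is lost.

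**Key-words:** Running race, oxygen uptake, inverse optimal control, singular arc, state constraint, sufficient conditions.

## 1 Introduction

A model of racing should tell which ways of running can be optimal. In Keller's model [9], the oxygen uptake $\sigma$ is constant, and a long enough race consists of

1. an acceleration at maximal force,
2. a part at constant speed,
3. a short slowdown after the energy has run out.

Hamburger [7] analyzed this problem with the maximum principle, and Aftalion and Bonnans [2, Theorem 3.2] proved that no other arcs occur. Real runners, however, vary their speed by about 10% (see [5] and the discussion in [2]). The model of [2] therefore has two further ingredients. The uptake becomes a function $\sigma(e)$ of the anaerobic energy, which gives slow changes of pace in the simulations. A recreation term returns energy to a runner who decelerates, and this gives oscillations. The structure theorem of [2] does not cover a variable uptake.

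Later work concerns particular functions $\sigma$. Aftalion [1] extends the three-arc structure to a linear uptake and derives the equation of singular arcs. In a model with motor control, Aftalion and Trélat [4] observe numerically that a bump in the uptake produces a dip in the velocity. In [3, 4], finitely many physiological parameters are identified from race data. These are the closest works known to us.

We leave $\sigma$ free and ask the inverse question, in the spirit of Kalman [8]. For linear drag and no recreation term, we obtain

- a characterization of the optimal velocity profiles, within a class that starts and ends as Keller's race does;
- a sharp lower bound on the variation of uptake needed for a surge above the maximal aerobic velocity;
- the curvature threshold up to which the structure theorem of [2] extends to small perturbations that do not affect the start.

All our examples are proved to be unique global optima, although the problem is not concave. The proof uses a verification function of the total energy. This device is related to Miele's method for planar problems [11], which Maroński [10] applied to running. The new point is Lemma 3.8, which makes it work with no concavity assumption on $\sigma$.

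Section 2 describes the examples in physical terms. Section 3 contains the statements and proofs, and Section 4 concludes.

## 2 Presentation of the examples

The velocity $v$, the anaerobic energy $e$ and the propulsive force $f$ satisfy
$$
\frac{dv}{dt}=f-\frac v\tau,\qquad \frac{de}{dt}=\sigma(e)-fv,\qquad 0\le f\le f_M,\qquad e\ge0 .
$$
The numbers below come from closed formulas (Appendix B). We use $f_M=9$ and the maximal uptake $41.56$ from [2], with Keller's value $\tau=0.892$, all in SI units.

### 2.1 First example: a prescribed force history

Take any measurable force with values in $[f_M/2,f_M]$ on a bounded time interval. Add a start and a finish, each lasting at most $\tau$. By Corollary 3.3, these can be chosen so that the result is the unique optimal race for some uptake and initial energy.

In the simulation with recreation of [2, Section 2.5], the force oscillates between $6.8$ and $9$ for about 80 seconds. This history therefore also occurs in an optimal race without recreation. The corresponding uptake need not be realistic, so we next ask how much it has to vary.

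### 2.2 Second example: a periodic pattern with an almost constant uptake

Let the runner accelerate at maximal force from $6.6$ to $7.3$ m/s, slow down to $6.6$ m/s on aerobic power alone, and repeat. Any number of such cycles occurs in the unique optimal race for an uptake that varies by less than 1%. Conversely, one such surge already requires a variation of more than 0.4%. A cycle lasts about one second. The example tests the lower bound and is not meant to fit measurements.

### 2.3 Third example: smooth perturbations of Keller's race

There are $C^\infty$ uptakes, arbitrarily close to a constant in the $C^1$ norm, whose unique optimal race has infinitely many maximal force arcs. Theorem 3.6 gives the value of $\sigma''$ at which this becomes possible.

## 3 Mathematical analysis

### 3.1 Statement of the problem

We replace $t,f,\sigma$ by $t/\tau,\tau f,\tau\sigma$ and set $F=\tau f_M$. The state equation becomes
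$$
\dot v=f-v,\qquad \dot e=\sigma(e)-fv,\qquad v(0)=0,\qquad e(0)=e^0>0, \tag{1}
$$
and the problem is
$$
\text{Max}\int_0^T v\,dt\quad\text{subject to (1)},\quad 0\le f\le F,\quad e\ge0. \tag{2}
$$
An *uptake* is a nonnegative Lipschitz function $\sigma$ on $\mathbb R_+$. A solution of (2) also covers its distance in minimal time, since a runner who arrived earlier could coast further.

We always have $v<F$. The total energy $E=e+v^2/2$ satisfies
$$
\dot E=\sigma(e)-v^2. \tag{3}
$$

**Definition 3.1.** Let $v$ be the velocity produced from rest by a force $f:[0,T]\to[0,F]$, and set $\lambda=v(T)$. We call $v$ a *regular pace* if, for some $0<t_0<t_b<T$ and $\sigma_f>0$:

- (P1) $f=F$ on $(0,t_0)$ and $v(t_0)=\lambda$;
- (P2) $\lambda<v\le2\lambda$ on $(t_0,T)$;
- (P3) $fv=\sigma_f$ on $(t_b,T)$.

Keller's race is a regular pace. For $t_0\le t<T$ we define, from the velocity alone,
$$
q(t)=\int_t^T\frac{\exp(-2(s-t))}{v(s)}\,ds,\qquad S(t)=v(t)^2-\frac{v(t)-\lambda}{q(t)}. \tag{4}
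$$

### 3.2 Main results

**Theorem 3.2.** *For a regular pace $v$, the following are equivalent.*

(a) *Almost everywhere on $(t_0,T)$,*
$$
-q\,v\,\dot v\le v-\lambda. \tag{5}
$$

(b) *For some uptake and some $e^0$, $v$ is optimal and its energy $e$ is nonincreasing on $[t_0,T]$.*

(c) *For some uptake and some $e^0$, $v$ is the unique optimal velocity and $e$ is nonincreasing on $[0,T]$.*

*Moreover, suppose that $v$ is optimal for some $(\sigma,e^0)$ and that $0<f<F$ a.e. on $(t_a,T)$, where $t_a\in[t_0,t_b]$. Then on $[t_a,T)$ the energy is automatically nonincreasing, (5) holds, and*
$$
\sigma(e(t))=S(t),\qquad e(t)=\int_t^T(fv-S)\,ds. \tag{6}
$$

Within this class, optimality thus imposes only a bound on the deceleration. Under the last hypothesis, (6) recovers the energy, and the uptake on $[0,e(t_a)]$, from a single race.

**Corollary 3.3.** *Let $f_*:(0,L)\to[F/2,F]$ be measurable. There are an uptake, an initial energy and a time $T\in(L+1,L+2)$ for which (2) has a unique solution, and this solution satisfies $f(1+t)=f_*(t)$ a.e. on $(0,L)$.*

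Let $v_1<v_2$. A *surge* from $v_1$ to $v_2$ is an interval $[t_1,t_2]\subset(0,T)$ such that $v(t_i)=v_i$, $v_1\le v\le v_2$ on $[t_1,t_2]$, and neither endpoint is interior to a maximal force arc. An example is a monotone rise from an interior local minimum of $v$ to an interior local maximum.

Given $\bar\sigma\ge0$, set, for $a,b\in(\sqrt{\bar\sigma},F)$,
$$
K(a,b)=1+\frac{(a^2-\bar\sigma)(F-b)}{b\,(F-a)^2}.
$$
This function exceeds $1$, increases with $a$ and decreases with $b$.

**Theorem 3.4.** *Let an optimal trajectory, for any uptake, have a surge $[t_1,t_2]$ from $v_1$ to $v_2$. Assume that $\underline\sigma\le\sigma(e(t))\le\bar\sigma<v_1^2$ on $[t_1,t_2]$. Then*
$$
\sqrt{K(v_1,v_2)}\,(v_2-v_1)\le\sqrt{\sigma(e(t_1))-\underline\sigma}+\sqrt{\sigma(e(t_2))-\underline\sigma}. \tag{7}
$$
*In particular,*
$$
\bar\sigma-\underline\sigma\ \ge\ \tfrac14K(v_1,v_2)(v_2-v_1)^2\ \ge\ \tfrac14(v_2-v_1)^2. \tag{8}
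$$

**Theorem 3.5.** *Let $0<\sqrt{\bar\sigma}<v_1<v_2<F$, and assume that $\Omega_+:=\frac14K(v_2,v_1)(v_2-v_1)^2\le\bar\sigma$. For every $N$ there are $e^0$, $T$ and an uptake with values in $[\bar\sigma-\Omega_+,\bar\sigma]$ for which the optimal trajectory is unique and contains $N$ consecutive identical cycles of the velocity. Each cycle is a surge from $v_1$ to $v_2$ followed by a return to $v_1$.*

The ratio $K(v_2,v_1)/K(v_1,v_2)$ tends to $1$ as $v_2\to v_1$. The first bound in (8) is therefore asymptotically exact for small surges, for every $F$. Both factors tend to $1$ as $F\to\infty$, so the constant $1/4$ in the second bound cannot be increased.

For the last result, fix $\bar\sigma>0$ and $w\in(\sqrt{\bar\sigma},F)$, and set $\lambda=(w^2+\bar\sigma)/(2w)$. *Keller's race* for the constant uptake $\bar\sigma$ uses maximal force until $v=w$, at a time $t_a$. It keeps this speed until $e=0$, and then keeps $e=0$ until $v=\lambda$. We take $e^0$ such that $e(t_a)>0$ and denote the duration of the race by $T$.

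Fix $0<e_1<\min(e^0,e(t_a))$. Let $\mathcal S_\varepsilon$ be the set of $C^2$ uptakes that equal $\bar\sigma$ on $[e_1,\infty)$ and satisfy $\|\sigma-\bar\sigma\|_{C^1}\le\varepsilon$. A trajectory has *Keller's structure* if it consists of a maximal force arc, possibly an arc with $e>0$ and $0<f<F$ a.e., and a zero energy arc, in this order.

**Theorem 3.6.** *Set*
$$
\kappa_*=\frac{2(F-w)}{w(Fw-\bar\sigma)}.
$$
*For each $\delta>0$ there is $\varepsilon>0$ such that, for $\sigma\in\mathcal S_\varepsilon$ and the above $e^0$ and $T$:*

(i) *if $\max\sigma''\le\kappa_*-\delta$, the optimal trajectory is unique and has Keller's structure;*

(ii) *if $\max\sigma''\ge\kappa_*+\delta$, no optimal trajectory has Keller's structure.*

*Furthermore:*

(iii) *Let $\varepsilon>0$ and let $Z\subset\mathbb R$ be compact and nonempty. There are a $C^\infty$ uptake in $\mathcal S_\varepsilon$ with $\sigma''\le\kappa_*+\varepsilon$, and a final time within $\varepsilon$ of $T$, with the following property. For the same $e^0$, the optimal force is unique. Between the initial arc and the zero energy arc, it is smooth and equals $F$ exactly on a translated and rescaled copy of $Z$.*

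### 3.3 Building the uptake from the velocity

#### 3.3.1 Framework

Let $I=(t_0,T]$, where $t_0=-\infty$ is allowed. A *tail* is a solution of $\dot v=f-v$ on $I$, with $0\le f\le F$ and $0<\lambda:=v(T)<v<F$ on $(t_0,T)$, that satisfies (P3) and (5). We define $q$ and $S$ by (4), $e$ by the second formula of (6), and $E=e+v^2/2$. Differentiation gives
$$
\dot q=2q-\frac1v,\qquad \dot E=S-v^2=-\frac{v-\lambda}{q}<0, \tag{9}
$$
$$
\dot e=-\frac{v-\lambda}{q}-v\dot v,\qquad \dot S=\gamma\,\dot e,\qquad\text{where }\gamma:=\frac1{qv}-2. \tag{10}
$$
These identities do not use (5). They show that (5) is equivalent to $\dot e\le0$.

On an arc of constant power $fv=c$, the quantity $v^2-c$ is proportional to $\exp(-2t)$. If it is positive, then
$$
\frac{v-\lambda}{v^2-c}\quad\text{solves}\quad \dot q=2q-\frac1v. \tag{11}
$$
On $(t_b,T)$ the speed falls to $\lambda$, so $\sigma_f<\lambda^2$. Since $q(T)=0$, (11) gives $S=\sigma_f$ and $e=0$ there. We set $S(T)=\sigma_f$.

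**Lemma 3.7.** *Along a tail, $S\le\lambda^2$, or equivalently $q\le1/(v+\lambda)$. If $v\le2\lambda$, then $S\ge0$. There is a Lipschitz function $\sigma$ on $e(I)$ such that $\sigma(e(t))=S(t)$.*

*Proof.* Where $S>\lambda^2$, we have $1/q<v+\lambda<2v$, so $\gamma<0$ and $\dot S\ge0$. Such an inequality would persist until $t_b$, contradicting $S(t_b)=\sigma_f<\lambda^2$.

If $v\le2\lambda$, then where $S<0$ we have $1/(qv)>v/(v-\lambda)\ge2$, so $\dot S\le0$. In the same way, this contradicts $S(t_b)>0$.

For $t\le t_b$, $q$ is bounded away from zero, so $\gamma$ is bounded. Since $e$ is monotone, (10) gives $|S(t)-S(t')|\le C|e(t)-e(t')|$. This proves the last assertion. □

The next lemma compares the tail with every other way of dividing the same total energy into kinetic and anaerobic parts.

**Lemma 3.8.** *Let $t\in(t_0,T)$ and $u\ge0$, and suppose that $x:=E(t)-u^2/2$ belongs to $e(I)$. Then*
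$$
u-\lambda\le q(t)\,\big(u^2-\sigma(x)\big),
$$
*with equality only if $u=v(t)$.*

*Proof.* Keep $x$ fixed and choose $t_x\in(t_0,t_b]$ with $e(t_x)=x$. On the interval of times in $(t_0,T)$ where $E\ge x$, set
$$
U=\sqrt{2(E-x)},\qquad \Phi=q\,(U^2-\sigma(x))-(U-\lambda).
$$
Then $\Phi(t_x)=0$. Since $e$ is nonincreasing, $U\ge v$ before $t_x$ and $U\le v$ after $t_x$. By Lemma 3.7,
$$
\Phi\ge(\lambda-U)\big(1-q(U+\lambda)\big)>0\qquad\text{if }U<\lambda. \tag{12}
$$
Where $U>0$, the function $\Phi/q$ is $C^1$, and (9) gives
$$
q^2\frac{d}{dt}\frac{\Phi}{q}=(v-U)\left[\frac{v+U-\lambda}{vU}-2q\right]. \tag{13}
$$

We claim that the bracket is positive wherever $\Phi\le0$. At such a time $U\ge\lambda$, by (12). Set $M=\max(v,U)>\lambda$. Then $q\le1/(M+\lambda)$. This is Lemma 3.7 if $M=v$, and it follows from $\Phi\le0$ and $\sigma(x)\le\lambda^2$ if $M=U$. Hence
$$
\frac{v+U-\lambda}{vU}=\frac1M+\frac{M-\lambda}{vU}\ge\frac{2M-\lambda}{M^2}>\frac2{M+\lambda}\ge2q,
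$$
which proves the claim.

On any interval where $\Phi<0$, the function $\Phi/q$ therefore cannot decrease as time moves away from $t_x$. Since $\Phi(t_x)=0$, no such interval exists. Finally, a zero of $\Phi$ is an interior minimum of $\Phi/q$, so (13) and the claim force $U=v$ there. □

#### 3.3.2 Global optimality

A tail can be joined to the state of rest in two ways.

*Start A.* Let $v$ be a regular pace satisfying (5). Set $e^0=e(t_0)+\lambda^2/2$, and extend the function of Lemma 3.7 by
$$
\sigma(x)=2(e^0-x)_+\qquad\text{for }x\ge e(t_0).
$$
Since $S(t_0)=\lambda^2$, this defines an uptake with $\sigma\le\lambda^2$. For any force, $e^0-v^2/2$ solves the energy equation until the speed first reaches $\lambda$. In particular, the pace is feasible and its energy is nonincreasing.

*Start B.* Consider a tail on $(-\infty,T]$ with $S\ge0$, such that $v=w$ and $q=1/(2w)$ for $t\le t_c$. Lemma 3.7 then defines an uptake on $\mathbb R_+$. It equals $\sigma_*:=2\lambda w-w^2$ on $[e(t_c),\infty)$.

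Let $t_a=-\log(1-w/F)$ and assume $t_a\le t_c$. On $[0,t_a]$, replace the tail by the maximal force arc from rest. Choose $e^0$ so that the solution of $\dot e=\sigma_*-Fv$ meets the tail at time $t_a$, and assume $e^0>e(t_c)$. Both assumptions hold after a large enough translation of the tail in time. The energy is concave on $[0,t_a]$, so it stays in $[e(t_c),\infty)$ and the trajectory is feasible.

**Proposition 3.9.** *With either start, the trajectory is the unique solution of (2).*

*Proof.* Define $\omega$ on $\mathbb R_+$ by $\omega=0$ on $[0,\lambda^2/2]$ and $\omega(E(t))=q(t)$ along the tail. For start A, set also $\omega=1/(2\lambda)$ on $[e^0,\infty)$. We claim that, for all $u,x\ge0$,
$$
\ell(u,x):=\omega(x+u^2/2)\,\big(u^2-\sigma(x)\big)-(u-\lambda)\ge0. \tag{14}
$$
Let $y=x+u^2/2$. There are four cases.

- If $y\le\lambda^2/2$, then $\ell=\lambda-u\ge0$.
- If $y=E(t)$ with $t\in(t_0,T)$ and $x\in e(I)$, Lemma 3.8 applies.
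- If $y=E(t)$ with $t\in(t_0,T)$ and $x\notin e(I)$, we have start A and $x\ge e(t_0)$. Then $u<\lambda$, and $\ell>0$ as in (12).
- If $y\ge e^0$ with start A, then $\ell\ge(u-\lambda)^2/(2\lambda)$.

Set $W(y)=\int_0^y\omega$. For a feasible trajectory $(\hat v,\hat e)$ and any time $\theta$, (3) gives
$$
\int_\theta^T(\hat v-\lambda)\,dt=W(\hat E(\theta))-W(\hat E(T))-\int_\theta^T\ell(\hat v,\hat e)\,dt\le W(\hat E(\theta)). \tag{15}
$$
Equality holds along the tail.

*Start A.* We have $\hat v\le v$ on $[0,t_0]$. If $\hat v$ never reaches $\lambda$, it covers a strictly smaller distance than $v$. Otherwise, let $\theta\ge t_0$ be the first time at which it does. Then $\hat E(\theta)=e^0=E(t_0)$, and
$$
\int_0^\theta(\hat v-\lambda)\,dt\le\int_0^{t_0}(v-\lambda)\,dt.
$$
Adding (15) proves optimality. Equality requires $\theta=t_0$ and $\hat v=v$ on $[0,\theta]$.

*Start B.* Take $\theta=t_a$. On $[0,\theta]$ we have $\hat v\le v\le w$, so
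$$
e^0+\sigma_*t-\tfrac12\hat v(t)^2-\int_0^t\hat v^2\,ds\ \ge\ e(t)\ \ge\ e(t_c).
$$
The left-hand side therefore solves the energy equation, and equals $\hat e(t)$. Thus $\hat E(\theta)-E(\theta)=\int_0^\theta(v^2-\hat v^2)\,dt\ge0$. Since $\omega=1/(2w)$ above $E(\theta)$, (15) yields
$$
\int_0^T(\hat v-v)\,dt\le-\frac1{2w}\int_0^\theta(v-\hat v)(2w-v-\hat v)\,dt\le0.
$$
Again, equality requires $\hat v=v$ on $[0,\theta]$.

*Uniqueness.* An optimal $\hat v$ also gives equality in (15). Hence $\hat E(T)\le\lambda^2/2$, and $\ell=0$ a.e. after $\theta$. There is then an interval $(a,b)\subset(\theta,T)$ on which $\hat E$ passes from $E(\theta)$ to $\lambda^2/2$ while staying strictly between these values.

On this interval, write $\hat E=E\circ\vartheta$. The equality case of (14) gives $\hat v=v\circ\vartheta$, and hence $\hat e=e\circ\vartheta$. By (3) and (9), $\dot\vartheta=1$. Since $\vartheta$ runs from $\theta$ to $T$, we get $(a,b)=(\theta,T)$ and $\hat v=v$. □

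### 3.4 Characterization of optimal paces

The following lemma is derived from the maximum principle in Appendix A. Our costates have the opposite sign to those of [2].

**Lemma 3.10.** *Let $(f,v,e)$ be optimal. There are a Lipschitz function $p_v$ with $p_v(T)=0$, a function $p_e\ge0$ of bounded variation and a constant $\Lambda$ such that, a.e.,*
$$
\dot p_v=p_v+p_ef-1,\qquad v+p_v(f-v)+p_e(\sigma(e)-fv)=\Lambda. \tag{16}
$$
*With $\Psi=p_v-p_ev$, we have $f=F$ a.e. where $\Psi>0$, and $f=0$ a.e. where $\Psi<0$. The function $p_e$ can jump only downward, and only where $e=0$. If $e(T)>0$, it vanishes near $T$. If $\sigma$ is $C^1$, then $\dot p_e=-\sigma'(e)p_e$ where $e>0$.*

Where $v>0$, set $r=p_v/v$. From (16),
$$
\dot r=2r-\frac1v-\frac{f\Psi}{v^2}\le2r-\frac1v, \tag{17}
$$
$$
G:=r\,(v^2-\sigma(e))-(v-\Lambda)=\frac{\Psi\,(fv-\sigma(e))}{v}\quad\text{a.e.} \tag{18}
$$
A positive speed stays positive, and $r(T)=0$. Integrating (17) therefore gives $r\ge q>0$ before time $T$, with $q$ as in (4).

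*Proof of Theorem 3.2.* Proposition 3.9 with start A shows that (a) implies (c). Clearly (c) implies (b).

Let a regular pace be optimal. On $(t_b,T)$ we have $0<f<v<F$, so $p_e=r$ a.e. Letting $t\to T$ in (16) gives $\Lambda=\lambda$. Hence
$$
-rv\dot v=v-\lambda+p_e\dot e.
$$
If $\dot e\le0$, then $q\le r$ gives (5) where $\dot v<0$. Elsewhere (5) is trivial. Thus (b) implies (a).

Now assume $0<f<F$ a.e. on $(t_a,T)$, with no assumption on the monotonicity of $e$. There $\Psi=0$ a.e., so (17) and (18) give $r=q$ and $\sigma(e)=S$. Since $p_e=q>0$ a.e. near $T$, we have $e(T)=0$. This proves (6), and hence (9) and (10) hold. In particular, $e=0$ on $[t_b,T]$ and $\sigma(0)=\sigma_f$.

It remains to prove monotonicity. Write $e([t_a,t_b])=[0,x_1]$. A Lipschitz function maps null sets, and the set of its critical points, to null sets. By (10), for almost every $x\in[0,x_1]$, we therefore have
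$$
\sigma'(x)=\gamma(t)\quad\text{at every }t\in[t_a,t_b]\text{ with }e(t)=x. \tag{19}
$$
As in Lemma 3.7, $S>\lambda^2$ implies $\gamma<0$. Hence $(\sigma-\lambda^2)_+$ is nonincreasing on $[0,x_1]$. It vanishes at $0$, so $\sigma\le\lambda^2$ on this interval. Equation (19) now reads
$$
2+\sigma'(x)=\frac{v^2-\sigma(x)}{v(v-\lambda)}=1+\frac\lambda v+\frac{\lambda^2-\sigma(x)}{v(v-\lambda)}. \tag{20}
$$
The right-hand side is strictly decreasing in $v>\lambda$. Thus $x$ determines $v(t)$, hence $E(t)$, and hence $t$ by (9).

A continuous function that takes almost every value at most once is monotone. Since $e\ge0$ and $e(t_b)=0$, the energy is nonincreasing. By (10), this is (5). □

*Proof of Corollary 3.3.* Set $\lambda=F/2$. Use $f=F$ on $(0,1)$ and then the prescribed force. This gives $\lambda<v<2\lambda$ on $(\log2,L+1]$. Finish at the constant power $F^2/8$ until $v=\lambda$, which takes less than $\frac12\log7<1$. The result is a regular pace.

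On $(\log2,L+1)$ we have $qv\le v/(2\lambda)\le1$ and $-\dot v=v-f\le v-\lambda$, so (5) holds. On the last arc, (5) is an equality. Theorem 3.2 applies. □

### 3.5 Variation of the uptake during a surge

#### 3.5.1 The lower bound

**Lemma 3.11.** *Under the hypotheses of Theorem 3.4, $G\ge0$ on $[t_1,t_2]$ and $G(t_1)=G(t_2)=0$.*

*Proof.* Near $[t_1,t_2]$ we have $0\le\sigma(e)<v^2<Fv$. The right-hand side of (18) is then nonnegative for either sign of $\Psi$. Since $G$ is continuous, $G\ge0$.

Suppose that $G(t_i)>0$. By (18), both one-sided limits of $\Psi$ at $t_i$ are nonzero.

If $\Psi(t_i+)<0$, then $\Psi(t_i-)<0$, because $\Psi$ can only jump upward. The speed is then strictly decreasing near $t_i$, which contradicts $v_1\le v\le v_2$ on $[t_1,t_2]$.

If $\Psi(t_i+)>0$, the energy strictly decreases just after $t_i$, so $e(t_i)>0$. Then $\Psi$ is continuous at $t_i$, and $t_i$ is interior to a maximal force arc. This is excluded. □

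*Proof of Theorem 3.4.* Write $\sigma_i=\sigma(e(t_i))$. Since $G(t_1)=0$ and $r>0$, we have $v_1>\Lambda$. Fix $w\in(v_1,v_2)$ and set
$$
\rho=\frac{w-\Lambda}{w^2-\underline\sigma}>0,\qquad z=r-\rho,
$$
$$
g(u)=\rho(u^2-\underline\sigma)-(u-\Lambda)=\rho(u-w)^2+(2\rho w-1)(u-w).
$$
By Lemma 3.11, $z\ge0$ at every time of the surge where $v=w$, and
$$
\rho\,(\sigma_i-\underline\sigma)=g(v_i)+z(t_i)(v_i^2-\sigma_i),\qquad i=1,2. \tag{21}
$$

*Case 1: $2\rho w\le1$.* Here $g(v_1)\ge\rho(w-v_1)^2$. Let $m$ be the first time after $t_1$ at which $v=w$. By (17), $\dot z\le2z-2\rho(w-v)/v$. Since $z(m)\ge0$,
$$
z(t_1)\ge2\rho\int_{t_1}^m\exp(-2(t-t_1))\,\frac{w-v}{v}\,dt.
$$
The integrand is nonnegative and decreasing in $v$. We get a lower bound by replacing $v$ with the maximal force speed issued from $v_1$, and stopping when that speed reaches $w$. Taking that speed as the integration variable gives
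$$
z(t_1)\ge\frac{\rho}{(F-v_1)^2}\int_{v_1}^w2(w-u)\frac{F-u}{u}\,du\ge\rho\,(w-v_1)^2\frac{F-v_2}{v_2(F-v_1)^2}.
$$
By (21),
$$
\sigma_1-\underline\sigma\ge K(v_1,v_2)(w-v_1)^2. \tag{22}
$$

*Case 2: $2\rho w\ge1$.* Here $g(u)\ge\rho(u-w)^2$ for $u\ge w$. Let $m$ be the last time before $t_2$ at which $v=w$. On $[m,t_2]$, set
$$
B=zv(F-v)-g(v)=v-\Lambda+p_v(F-v)-\rho(Fv-\underline\sigma).
$$
Then $B(m)\ge0$, and (16) gives
$$
\dot B=f(F-v)(p_e-\rho)+(F-f)(p_v+\rho v-1).
$$
Since $v\ge w$, we have $p_v+\rho v-1\ge zv\ge B/(F-v)$.

Where $f>0$, we have $\Psi\,(F-f)=0$. We may then replace $f$ by $F$ in the second equation of (16), and obtain
$$
B=p_e(Fv-\sigma(e))-\rho(Fv-\underline\sigma)\le(p_e-\rho)(Fv-\underline\sigma).
$$
These two estimates give $\dot B\ge c(t)B$ with $c$ bounded. Hence $B(t_2)\ge0$, that is, $z(t_2)\ge g(v_2)/(v_2(F-v_2))$. By (21),
$$
\sigma_2-\underline\sigma\ge K(v_2,v_2)(v_2-w)^2\ge K(v_1,v_2)(v_2-w)^2. \tag{23}
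$$

Every $w\in(v_1,v_2)$ satisfies (22) or (23). The interval $(v_1,v_2)$ is thus covered by two intervals of lengths $\sqrt{(\sigma_i-\underline\sigma)/K(v_1,v_2)}$, $i=1,2$. This is (7), and (8) follows. □

#### 3.5.2 The periodic pattern

*Proof of Theorem 3.5.* For $w\in[v_1,v_2]$ and $i=1,2$, set
$$
\Omega_i(w)=(v_i-w)^2+\frac{v_i^2-\bar\sigma}{(F-v_i)^2}\int_w^{v_i}2(u-w)\frac{F-u}{u}\,du.
$$
The function $\Omega_1$ increases from $0$ and $\Omega_2$ decreases to $0$. Moreover,
$$
\Omega_1(w)\le K(v_1,v_1)(w-v_1)^2,\qquad \Omega_2(w)\le K(v_2,w)(v_2-w)^2. \tag{24}
$$
Fix the point $w\in(v_1,v_2)$ at which they take a common value $\Omega$. By (24), $\Omega\le\Omega_+$. Set $\sigma_*=\bar\sigma-\Omega\ge0$, $\lambda=(w^2+\sigma_*)/(2w)$ and
$$
Q(u)=\frac1{2w}\left(1+\frac1{(F-u)^2}\int_w^u2(y-w)\frac{F-y}{y}\,dy\right)>0.
$$
Then $(F-u)Q'=2Q-1/u$, and the equations $\Omega_i(w)=\Omega$ become
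$$
Q(v_i)=\frac{v_i-\lambda}{v_i^2-\bar\sigma},\qquad i=1,2. \tag{25}
$$
In particular, $v_1>\lambda$. The function $2Q-1/u$ vanishes at $w$ and has derivative $1/u^2>0$ at each of its zeros. It therefore has the sign of $u-w$. Hence $Q(v_1)<1/(2v_1)<1/(v_1+\lambda)$, and (25) gives $\bar\sigma<\lambda^2$.

Define a velocity as follows. Keep $v=w$ up to a time $t_c$. Then alternate maximal force, until $v=v_2$, with the constant power $fv=\bar\sigma$, until $v=v_1$. After $N+1$ accelerations, continue at constant power until $v=\lambda$, and call this time $T$.

Consider the function equal to $1/(2w)$ before $t_c$, to $Q(v)$ on the accelerations, and to $(v-\lambda)/(v^2-\bar\sigma)$ on the decelerations. It is continuous by (25), solves $\dot q=2q-1/v$, and vanishes at $T$. It is therefore $q$.

On the decelerations, $S=\bar\sigma=fv$, so (5) is an equality. Elsewhere $\dot v\ge0$. We thus have a tail.

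On the accelerations, (10) shows that $\dot S$ has the sign of $v-w$. Since $S=\sigma_*$ at $v=w$ and $S=\bar\sigma$ at $v=v_i$, we have $\sigma_*\le S\le\bar\sigma$ throughout. Proposition 3.9 with start B concludes the proof. □

### 3.6 Perturbations of Keller's race

Let $\sigma$ be $C^2$. Suppose that, on an arc of a trajectory, a positive function $q$ satisfies
$$
\dot q=2q-\frac1v,\qquad qv\,(2+\sigma'(e))=1. \tag{26}
$$
Then $\dot q=-\sigma'(e)q$. Take the logarithmic derivative of the second equation. At almost every time where $\dot e<0$, this gives
$$
\sigma''(e)=\frac{2+\sigma'}{v^2}\left(1-\frac{v^2-\sigma+v^2\sigma'}{fv-\sigma}\right),
$$
which is a form of the singular arc equation in [1, (3.16)]. Since $0<fv-\sigma\le Fv-\sigma$, at these times
$$
\sigma''(e)\le\kappa_*+o(1)\qquad\text{as }v\to w\text{ and }\|\sigma-\bar\sigma\|_{C^1}\to0. \tag{27}
$$

*Proof of Theorem 3.6.* (i) We may assume $\delta\le\kappa_*$, since $\max\sigma''\ge0$. Let $\nu$ be close to $\lambda$ and let $\varepsilon$ be small, so that $0<\sigma<\nu^2$ and $|\sigma'|<1$. By the monotonicity in (20), the equation
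$$
V^2-\sigma(x)=V(V-\nu)(2+\sigma'(x))
$$
has a unique root $V(x)>\nu$. This root is $C^1$, and it tends to $w$ uniformly as $(\varepsilon,\nu)\to(0,\lambda)$. Differentiation gives
$$
V'=-\frac{\sigma'+V(V-\nu)\sigma''}{2(V-\nu)+(2V-\nu)\sigma'}.
$$
Note that $1-w^2\kappa_*/2=(w^2-\bar\sigma)/(Fw-\bar\sigma)$. For $(\varepsilon,\nu)$ in a neighborhood of $(0,\lambda)$ that does not depend on $\sigma$, we deduce
$$
1+VV'\ge1-\tfrac12w^2(\kappa_*-\delta)-o(1)>\frac{V^2-\sigma}{FV-\sigma}>0.
$$
Consequently, the motion
$$
\dot e=\frac{\sigma-V^2}{1+VV'},\qquad v=V(e)
$$
satisfies the differential equations in (1), with $\dot e<0$ and $0<f<F$. Follow it from $e=+\infty$ to $e=0$, and then keep $e=0$ until $v=\nu$.

The function $q=(v-\nu)/(v^2-\sigma(e))$ is continuous and vanishes at the final time. On the first part it satisfies the second equation of (26). Differentiating its definition then gives $(v^2-\sigma)\dot q=q\sigma'\dot E$, so it also satisfies the first equation of (26). On the second part, (11) applies. We have thus built a tail with final speed $\nu$ and with $S=\sigma(e)$.

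For $e\ge e_1$, the speed is constant and $q=1/(2v)$. By the choice of $e_1$, start B applies with the given $e^0$, after a translation in time. We obtain a trajectory with Keller's structure that is the unique optimum for its duration $T(\sigma,\nu)$.

It remains to adjust this duration. The middle arc lasts
$$
\int_0^{e_a}\frac{1+VV'}{V^2-\sigma}\,dx,
$$
where $e_a$ is the energy at the end of the initial arc. Hence $T(\sigma,\nu)$ is continuous in $\nu$. As $\varepsilon\to0$ with $\nu$ fixed, the denominator converges uniformly to a constant, while the numerator is positive and has integral $e_a+o(1)$. So $T(\sigma,\nu)\to T(\bar\sigma,\nu)$, uniformly over the uptakes considered.

The continuous function $T(\bar\sigma,\cdot)$ is injective, because the optimum for each duration is unique. Hence there are $\nu_\pm$ near $\lambda$ with $T(\bar\sigma,\nu_-)<T<T(\bar\sigma,\nu_+)$. For small $\varepsilon$, the intermediate value theorem gives $\nu$ with $T(\sigma,\nu)=T$.

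(ii) Suppose that $\sigma_n\in\mathcal S_{1/n}$ has an optimal trajectory $(v_n,e_n)$ with Keller's structure. It suffices to show that $\max\sigma_n''\le\kappa_*+o(1)$.

For $0<\theta<1$, Keller's force multiplied by $\theta$ is feasible as soon as $\sigma_n\ge\theta^2\bar\sigma$, and it covers $\theta$ times Keller's distance. Every uniform limit point of the equi-Lipschitz sequence $(v_n,e_n)$ is therefore optimal for $\bar\sigma$. By uniqueness, the sequence converges uniformly to Keller's race.

Fix a time $t'>t_a$ at which the energy in Keller's race exceeds $e_1$. For large $n$, we have $e_n(t')>e_1$, and $v_n(t')$ is below the speed given by maximal force on $[0,t']$. So $t'$ lies on the middle arc.

On that arc $\Psi=0$. Lemma 3.10 and (17) then give (26), with $r$ in place of $q$. Since $\dot r=-\sigma_n'r$ and $\sigma_n'\to0$ uniformly, (26) shows that $v_n/v_n(t')\to1$ uniformly on the arc. Hence $v_n\to w$ there.

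The arc descends from above $e_1$ to $0$, so (27) applies at a dense set of levels in $[0,e_1]$. The claim follows from the continuity of $\sigma_n''$.

(iii) Choose $\alpha\in C_c^\infty(\mathbb R)$ with $0\le\alpha\le F-w$ and $\{\alpha=F-w\}=Z$. Choose nonnegative $\beta_1,\beta_2\in C_c^\infty(\mathbb R)$ of integral $1$, supported respectively to the left and to the right of the support of $\alpha$, such that
$$
\|\beta_i\|_\infty\int\alpha<w-\bar\sigma/w.
$$
After a translation, all three supports lie in an interval $(0,L)$. With $\varphi=\alpha-a_1\beta_1-a_2\beta_2$ and a small parameter $h$, solve
$$
X'=\varphi-hX,\qquad Y'=2hY+\frac{X}{w(w+hX)},\qquad X(0)=Y(0)=0.
$$
For $h=0$, the conditions $X(L)=Y(L)=0$ say that $\varphi$ has zero integral and zero first moment. This is an invertible linear system in $(a_1,a_2)$. Its solution satisfies $a_i>0$ and $a_1+a_2=\int\alpha$. By the implicit function theorem, the conditions can also be met for small $h>0$, with nearby values of $a_i$.

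With $s=(t-t_c)/h\in[0,L]$, set
$$
f=w+\varphi(s),\qquad v=w+hX(s),\qquad q=\frac1{2w}+h^2Y(s).
$$
These functions satisfy $\dot v=f-v$ and $\dot q=2q-1/v$. Near both ends they equal $w$, $w$ and $1/(2w)$. Insert this piece in the constant speed part of Keller's race, so that it ends at the energy $e_1/2$.

On the piece, $S=\bar\sigma+O(h)$ and $\gamma=O(h)$. By the choice of the $\beta_i$, $fv-S$ is bounded below by a positive constant for small $h$. Extending the constant speed backward in time, we obtain a tail. Its uptake is $C^\infty$, satisfies $\sigma'(e)=\gamma$ before the last arc, and belongs to $\mathcal S_\varepsilon$ for small $h$. By (27), also $\sigma''\le\kappa_*+\varepsilon$ for small $h$.

The piece takes time and energy $O(h)$. Start B therefore applies with the same $e^0$ and a final time $T+O(h)$. On the piece, $f=F$ exactly where $\alpha(s)=F-w$. □

## 4 Conclusion

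With linear drag, the structure theorem of [2] extends to $C^1$-small perturbations of the uptake that do not affect the start, up to the curvature $\kappa_*$ and no further. Arbitrarily close to this threshold, the times of maximal force in the middle of the race can form a copy of any compact set. When the uptake is free, a regular pace can be optimal with nonincreasing energy exactly when it satisfies (5).

Oscillations of the velocity are therefore not, in this model, evidence of energy recreation. Above the maximal aerobic velocity, they do require the uptake to vary by an amount that is quadratic in their amplitude, and Theorems 3.4 and 3.5 give the sharp constant.

We have not characterized paces that dip below the finishing speed in mid-race, nor bounded surges that begin below the maximal aerobic velocity. Nonlinear drag and bounds on $\dot f$ are also not covered.

## A Maximum principle and qualification

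We prove Lemma 3.10. Extend $\sigma$ by $\sigma(0)$ to negative energies. We use the maximum principle for autonomous problems with locally Lipschitz dynamics and a state constraint [12, Chapter 9]; see also [6]. For problem (2), it provides

- a number $p_0\ge0$ and a nonnegative measure $\mu$ supported in $\{t:e(t)=0\}$, not both zero;
- a bounded measurable function $\zeta$, with $\zeta(t)$ in the Clarke gradient of $\sigma$ at $e(t)$ for a.e. $t$.

Define the costates by
$$
\dot p_v=p_v+p_ef-p_0,\quad p_v(T)=0,\qquad p_e(t)=\int_{[t,T]}\exp\Big(\int_t^s\zeta\Big)\,d\mu(s).
$$
The principle states that, for a.e. $t$, the optimal force maximizes
$$
p_0v+p_v(f-v)+p_e(\sigma(e)-fv)
$$
over $f\in[0,F]$, and that this maximum is a.e. equal to a constant. All assertions of the lemma follow once we can normalize $p_0=1$.

Suppose that $p_0=0$. Then $\mu\ne0$, and we set $t_*=\max\operatorname{supp}\mu$. The costate equations give $p_v\le0$, and $p_e>0$ on $[0,t_*]$. On this interval $\Psi<0$ wherever $v>0$, so $f=0$ a.e. on $\{v>0\}$. Since $v(0)=0$, the speed vanishes on $[0,t_*]$. Hence $e(t_*)\ge e^0>0$, which contradicts $t_*\in\operatorname{supp}\mu$. □

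## B Numerical values

In the units of Section 3, the data of Section 2.2 are $F=8.028$, $\bar\sigma\approx37.07$, $v_1=6.6$ and $v_2=7.3$.

We have $K(v_1,v_2)>1.31$. By (8), the uptake must vary by more than $0.16$, which is more than 0.4% of $\bar\sigma$.

For the example, $\Omega_+<0.94$, so Theorem 3.5 applies. By monotonicity, $\Omega\le\max(\Omega_1(u),\Omega_2(u))$ for every $u\in[v_1,v_2]$. Take $u=7.05$. Since $K(v_1,v_1)<1.69$ and $K(v_2,7.05)<5.25$, (24) gives $\Omega<0.35$, which is less than 1% of $\bar\sigma$.

## References

[1] A. Aftalion. How to run 100 meters. *SIAM J. Appl. Math.*, 77(4):1320–1334, 2017. Equation numbers refer to arXiv:1606.09497.

[2] A. Aftalion and J.F. Bonnans. Optimization of running strategies based on anaerobic energy and variations of velocity. *SIAM J. Appl. Math.*, 74(5):1615–1636, 2014. Section and theorem numbers refer to Inria Research Report 8344, 2013.

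[3] A. Aftalion, L.-H. Despaigne, A. Frentz, P. Gabet, A. Lajouanie, M.-A. Lorthiois, L. Roquette, and C. Vernet. How to identify the physiological parameters and run the optimal race. *MathematicS In Action*, 7:1–10, 2016.

[4] A. Aftalion and E. Trélat. Pace and motor control optimization for a runner. *J. Math. Biol.*, 83, 2021. arXiv:2005.09882.

[5] V. Billat, L. Hamard, J.P. Koralsztein, and R.H. Morton. Differential modeling of anaerobic and aerobic metabolism in the 800-m and 1,500-m run. *J. Appl. Physiol.*, 107(2):478–487, 2009.

[6] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[7] C. Hamburger. The optimal runner: a control problem with phase constraint. *Z. Anal. Anwendungen*, 12:379–391, 1993.

[8] R.E. Kalman. When is a linear control system optimal? *J. Basic Engineering*, 86(1):51–60, 1964.

[9] J.B. Keller. Optimal velocity in a race. *Amer. Math. Monthly*, 81:474–480, 1974.

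[10] R. Maroński. Minimum-time running and swimming: an optimal control approach. *J. Biomech.*, 29(2):245–249, 1996.

[11] A. Miele. Extremization of linear integrals by Green's theorem. In G. Leitmann, editor, *Optimization Techniques*, pages 69–98. Academic Press, New York, 1962.

[12] R. Vinter. *Optimal Control*. Birkhäuser, Boston, 2000.
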